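\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}

\title{A short proof that margin-distancing is monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labeled examples that explain a classifier also help people to game it. Margin-distancing, introduced by Yan and Zhang, limits this risk by withholding the examples whose margin falls below a threshold. Their main theorem states that, for homogeneous halfspaces on the sphere under a uniform prior, raising the threshold lowers an individual's worst-case certainty that gaming will pay off. We give a short proof of this theorem, including its strict form, that computes no density, takes no derivative and does not locate the worst-case manipulation. Once we condition on the direction in which a candidate model departs from the true one, the threshold appears only in a denominator. The proof also applies to each manipulation separately and to a wider class of priors.
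\end{abstract}

\section{INTRODUCTION}

An organization that explains its classifier through labeled examples gives away information about the decision boundary. An applicant can use this information to find a small misreport that is likely to turn a rejection into an acceptance. \citet{yz} model this situation and propose \emph{margin-distancing}: publish only the examples whose margin exceeds a threshold $\alpha$. They measure the remaining risk by the \emph{boundary certainty} $\Pi(\alpha)$, the largest gain in acceptance probability that a Bayesian applicant expects from a misreport that crosses the boundary.

Their main theorem (Theorem 2 there) says that $\Pi$ decreases with $\alpha$ for homogeneous linear models, spherical features and a uniform prior. It justifies finding the smallest safe threshold by binary search. The conclusion is not automatic, as they show that it can fail for other feature spaces and other priors.

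Their proof first computes $\Pi$ exactly. It projects the prior onto a plane, integrates the projected density in polar coordinates, and optimizes over all pairs of points. It then rewrites the optimum as a ratio of double integrals, compares the inner integrals by a change of variables, and differentiates the ratio.

We replace all of these steps by one observation. Move a model away from the true model along a great circle, and watch its prediction on a fixed point. Up to some angle, the prediction is correct. Past that angle, it cancels against the prediction of the model moved in the opposite direction. This angle does not depend on $\alpha$, so enlarging the version space can only dilute the models that count.

\medskip\noindent\textbf{Our Contributions:}

(1) We prove the monotonicity theorem, with its full range of strict decrease, for every dimension $d\ge2$ and every manipulation radius (Theorem~\ref{thm:mono}). The entire proof is Appendix~\ref{app:main}, and it cites no other result.

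(2) The same proof gives monotonicity for each boundary pair, and for every prior with a positive density that is symmetric about the true model (Proposition~\ref{prop:prior}).

(3) As a supplement, we give short proofs of the other two theorems of \citet{yz}: the closed form for $\Pi$, and the bounds on $\Pi$ in a sharper version. Neither is used in (1) or (2).

\section{RELATED WORKS}

\textbf{Margin-distancing:} The model, Lemma~\ref{lem:cap}, the monotonicity of $\Pi$ and the formula in Theorem~\ref{thm:formula} are due to \citet{yz}. Theirs is the only earlier proof of monotonicity that we know of. Its last step slices the version space by distance from the true model, for one extremal pair. We slice it by direction, for an arbitrary point. Our proofs of Lemma~\ref{lem:cap} and Theorem~\ref{thm:formula} condense their arguments, while the proofs of Theorems~\ref{thm:mono} and~\ref{thm:bounds} take different routes.

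\medskip\noindent\textbf{Volume Comparison:} Proving that a ratio of volumes is monotone by working on one geodesic ray at a time is a classical device, familiar from the Bishop--Gromov inequality; see the survey of \citet{zhu}. We borrow this device, but no theorem from that literature.

\medskip\noindent\textbf{Strategic ML:} In the model of \citet{hardt}, agents game a classifier that they know. \citet{cohen} study Bayesian agents who are told a set of classifiers containing the true one, and \citet{gaikwad} studies abstention near the boundary against gaming and learning adversaries. These works concern accuracy and query complexity rather than boundary certainty.

\section{PROBLEM FORMULATION}

We work in the setting of \citet[Section 4]{yz}. Let $d\geq 2$, and let the feature space $\Xcal$ be the unit sphere of $\RR^d$. The class $\Hcal$ consists of the models $h_w(x)=\sign\inner{w}{x}$ with $\|w\|=1$, where $\sign 0=+1$. The prior $\Ucal$ draws $w$ uniformly from the sphere. The deployed model is $h^*=h_{w^*}$, and the \emph{margin} of $x$ is $m(x)=|\inner{w^*}{x}|$.

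\medskip\noindent\textbf{Margin-distancing:} Given $\alpha\in[0,1)$, the organization releases the label of every $x$ with $m(x)>\alpha$. The models that match these labels form the \emph{version space}
\[
\Hcal_\alpha=\{h\in\Hcal \mid h(x)=h^*(x)\text{ whenever } m(x)>\alpha\}.
\]
We write $\Pr_\alpha$ and $\EE_\alpha$ for probability and expectation under the posterior, that is, $\Ucal$ conditioned on $\Hcal_\alpha$. At $\alpha=0$ only $h^*$ remains, and the posterior is a point mass.

\medskip\noindent\textbf{Gaming:} Fix a manipulation radius $r\in(0,2]$. The misreports that change the outcome are the \emph{boundary pairs}
\[
\Mcal_r=\{(x,x')\in\Xcal^2 \mid \|x-x'\|<r,\ h^*(x)\neq h^*(x')\}.
\]
The expected gain from reporting $x'$ in place of $x$, and the boundary certainty, are\footnote{\citet{yz} write a maximum, attained at distance exactly $r$. Allowing $\|x-x'\|=r$ does not change $\Pi$: the negative point of such a pair can be moved slightly toward the other one, and $\pi_\alpha$ is continuous for $\alpha>0$. Under either convention $\Pi(0)=1$.}
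\[
\pi_\alpha(x,x')={\Pr}_\alpha(h(x')=1)-{\Pr}_\alpha(h(x)=1),
\qquad
\Pi(\alpha)=\sup_{(x,x')\in\Mcal_r}\pi_\alpha(x,x').
\]
The question behind this paper is:
\begin{quote}
Can one see that $\Pi$ decreases without computing it?
\end{quote}

\noindent\textbf{Simple Example:} For $d=2$, the version space is the arc of half-length $\phi=\arcsin\alpha$ around $w^*$. Take a negative point $x$ and a positive point $x'$ at angles $s$ and $s'$ from the decision boundary. For $\alpha>0$,
\[
\pi_\alpha(x,x')=\tfrac12\min\{1,s/\phi\}+\tfrac12\min\{1,s'/\phi\}.
\]
Each point contributes its own term, and neither term grows with $\phi$. We show next that this structure is present in every dimension.

\section{HOMOGENEOUS LINEAR MODELS}
\label{sec:linear}

Put $\phi=\arcsin\alpha$ and $\psi=2\arcsin(r/2)$. We describe a model by its position relative to $w^*$:
\[
w=w^*\cos T+u\sin T,\qquad T\in[0,\pi],\quad u\perp w^*,\quad \|u\|=1 .
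\]
The prior is invariant under orthogonal maps that fix $w^*$, so the direction $u$ is uniform and independent of the angle $T$. Let $G(t)=\Pr_{\Ucal}(T\le t)$. All we need to know about $G$ is that it is continuous and strictly increasing, with $G(0)=0$. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|}
\hline
$m(x)$ & margin of $x$\\
$\phi$, $\psi$ & angular forms of $\alpha$ and $r$: $\sin\phi=\alpha$ and $\sin(\psi/2)=r/2$\\
$T$, $u$ & angle and direction of $w$ as seen from $w^*$\\
$G(t)$ & prior probability that $T\le t$\\
$\tau_x(u)$ & critical angle of $x$ in direction $u$\\
$q_\alpha(x)$ & posterior confidence in the label of $x$\\
\hline
\end{tabular}
\caption{Notation for Section~\ref{sec:linear}.}
\label{tab:notation}
\end{table}

The released labels constrain the angle and say nothing about the direction.

\begin{lemma}
\label{lem:cap}
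For $\alpha\in[0,1)$, we have $h_w\in\Hcal_\alpha$ if and only if $T\le\phi$.
\end{lemma}

Define the \emph{critical angle} $\tau_x(u)\in[0,\pi/2]$ by
\[
\tan\tau_x(u)=\frac{m(x)}{|\inner{u}{x}|}.
\]
We take $\tau_x(u)=0$ if $m(x)=0$, and $\tau_x(u)=\pi/2$ if only the denominator vanishes. The following identity carries the proof.

\begin{lemma}
\label{lem:vote}
For $\alpha\in(0,1)$ and $x\in\Xcal$, we have $\EE_\alpha[h(x)]=h^*(x)\,q_\alpha(x)$, where
\begin{equation}
q_\alpha(x)=\EE_u\min\left\{1,\frac{G(\tau_x(u))}{G(\phi)}\right\}.
\label{eq:q}
\end{equation}
\end{lemma}

The threshold enters \eqref{eq:q} only through the increasing denominator $G(\phi)$. Since $|\pi_\alpha(x,x')|$ is the average of $q_\alpha(x)$ and $q_\alpha(x')$ for a boundary pair, monotonicity follows at once. For strictness, the one case that needs care is a pair with a point exactly on the decision boundary, and a small rotation handles it.

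\begin{theorem}[Main theorem; Theorem 2 of \citealp{yz}]
\label{thm:mono}
The function $\Pi$ is nonincreasing on $[0,1)$ and strictly decreasing on $[\sin(\psi/2),1)$.
\end{theorem}

The proof shows that $|\pi_\alpha(x,x')|$ is nonincreasing for \emph{every} boundary pair. Hence, over any fixed finite list of negative-to-positive boundary pairs, the mean gain and the mean of the top five percent of gains are nonincreasing too. These are the two other metrics that \citet{yz} examine in their experiments.

The remaining two results are supplements. The first recovers the exact value of $\Pi$.

\begin{theorem}[Theorem 1 of \citealp{yz}]
\label{thm:formula}
Let $\alpha\in(0,1)$ and $F(\theta)=(1-\cos^2\phi/\cos^2\theta)^{d/2-1}$. Then
\[
\Pi(\alpha)=\frac{\int_0^{\min\{\psi/2,\,\phi\}}F(\theta)\,d\theta}{\int_0^{\phi}F(\theta)\,d\theta}.
\]
In particular, $\Pi(\alpha)$ increases strictly with $\psi$ until it reaches $1$ at $\psi=2\phi$.
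\end{theorem}

The second bounds $\Pi$ from both sides, with no restriction on the parameters.

\begin{theorem}
\label{thm:bounds}
For all $\alpha\in(0,1)$ and $\psi\in(0,\pi]$,
\[
1-2\exp\left(-\frac{d\,\psi^2\cot^2\phi}{16}\right)\;\le\;\Pi(\alpha)\;\le\;\psi\sqrt{1+d\cot^2\phi}.
\]
Consequently:
\begin{enumerate}
\item $\Pi(\alpha)\le1.2\,\psi$ whenever $\alpha\ge1-\frac1{8d}$.
\item For $C\in(0,1)$, we have $\Pi(\alpha)\ge1-C$ whenever $\alpha\le1-\frac1{\sqrt d}$ and $\psi\ge4\sqrt{\ln(2/C)}\,d^{-1/4}$.
\end{enumerate}
\end{theorem}

The two items give Theorem 3 of \citet{yz}, with $1.2$ in place of $9$ and with an explicit constant in the second item. All proofs are in Appendix~\ref{app:proofs}.

\section{GENERAL PRIORS}
\label{sec:general}

\citet[Proposition 2]{yz} construct a non-uniform prior under which monotonicity fails. In their example, the law of the direction $u$ changes with the angle $T$. Since our proof never evaluates $G$, non-uniformity in the angle alone does no harm.

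\begin{proposition}
\label{prop:prior}
Suppose that the prior has a positive density with respect to the uniform measure, and that this density depends only on $\inner{w}{w^*}$. Then Lemma~\ref{lem:vote} and Theorem~\ref{thm:mono} hold, with $G$ the distribution function of $T$ under this prior.
\end{proposition}

An example is a density proportional to $\exp(\lambda\inner{w}{w^*})$ with $\lambda>0$. It describes applicants who already have a rough idea of the deployed model.

\section{CONCLUSION}

Margin-distancing is monotone on the sphere because the released labels limit how far a model is from the truth while leaving its direction uniform. Conditioning on that direction reduces the comparison of two thresholds to the comparison of two denominators.

Our argument uses the fact that every point of large margin is released. It would be useful to know how close to monotone $\Pi$ remains when the explanations come from a finite random sample, so that the version space is only approximately a cap.

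\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Section 4 Proofs: The Main Theorem}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
The released points are those at angle less than $\pi/2-\phi$ from $w^*$, together with their antipodes. If $T\le\phi$, each point of the first kind is at angle less than $\pi/2$ from $w$, so $h_w$ labels it and its antipode correctly. If $T>\phi$, choose $s\in[0,\pi/2-\phi)$ with $T+s>\pi/2$. Then $x=w^*\cos s-u\sin s$ is a released positive point, and $\inner{w}{x}=\cos(T+s)<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
By Lemma~\ref{lem:cap}, the posterior conditions only on $T\le\phi$. So $u$ is still uniform and independent of $T$, and $T$ has the continuous distribution function $\min\{1,G(t)/G(\phi)\}$. Now
\[
\inner{w}{x}=\inner{w^*}{x}\cos T+\inner{u}{x}\sin T .
\]
On the event $T<\tau_x(u)$, the first term is larger in absolute value, so $h_w(x)=h^*(x)$. On the event $T>\tau_x(u)$, the second term is almost surely larger, so $h_w(x)$ is the sign of $\inner{u}{x}\neq0$. The symmetry $u\mapsto-u$ preserves this second event and reverses the sign, so the event contributes nothing to the mean. Therefore
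\[
\EE_\alpha[h(x)]=h^*(x)\,{\Pr}_\alpha\big(T<\tau_x(u)\big),
\]
and conditioning on $u$ gives \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Since $\Pi(0)=1$ and $\Pi\le1$, it suffices to compare thresholds $0<\alpha<\beta<1$.

\medskip\noindent\textbf{Monotonicity.} Let $Q_\alpha(x,x')=\frac12\big(q_\alpha(x)+q_\alpha(x')\big)$. For a boundary pair, Lemma~\ref{lem:vote} gives
\[
\pi_\alpha(x,x')=\tfrac12\,\EE_\alpha[h(x')-h(x)]=h^*(x')\,Q_\alpha(x,x').
\]
As $\Mcal_r$ contains each pair in both orders, $\Pi(\alpha)=\sup_{\Mcal_r}Q_\alpha$. By \eqref{eq:q} we have $q_\beta\le q_\alpha$, so $\Pi(\beta)\le\Pi(\alpha)$.

\medskip\noindent\textbf{Strictness.} Assume now that $\alpha\ge\sin(\psi/2)=r/2$. We use three properties of $q$.
\begin{enumerate}
\item[(a)] $q_\alpha(x)=0$ exactly when $m(x)=0$, by \eqref{eq:q}. Also $q_\alpha(x)=1$ when $m(x)>\alpha$, since the label of $x$ is then released.
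\item[(b)] $q_\alpha(x)=|\EE_\alpha[h(x)]|$ is continuous in $x$, by bounded convergence, since $\inner{w}{x}\ne0$ almost surely.
\item[(c)] $q_\beta(x)<q_\alpha(x)$ when $0<m(x)<\beta$. Indeed, the integrand in \eqref{eq:q} drops strictly wherever $0<\tau_x(u)<\arcsin\beta$. This set of directions is open. It contains the direction of the projection of $x$ onto $(w^*)^\perp$, where $\tau_x(u)=\arcsin m(x)$, so it has positive probability.
\end{enumerate}
By (b), $\Pi(\alpha)$ and $\Pi(\beta)$ are the maxima of $Q_\alpha$ and $Q_\beta$ on the compact closure of $\Mcal_r$. Let $(x,x')$ maximize $Q_\beta$ there, ordered so that $m(x)\le m(x')$. Every boundary pair has a point of positive margin, so (a) gives $\Pi(\beta)>0$ and hence $m(x')>0$. Also
\[
m(x)+m(x')=|\inner{w^*}{x-x'}|\le r<2\beta,
\]
so $m(x)<\beta$. This leaves two cases.
\begin{enumerate}
\item One of the two margins lies in $(0,\beta)$. Then (c) gives
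\[
\Pi(\beta)=Q_\beta(x,x')<Q_\alpha(x,x')\le\Pi(\alpha).
\]
\item $m(x)=0$ and $m(x')\ge\beta$. Then $\Pi(\beta)\le\frac12$ by (a). Apply to both points a rotation that tips $x$ off the decision boundary, to the side opposite $x'$. Take it small enough that $x'$ keeps its label and a margin above $\alpha$. Then move the first point slightly toward the second, so that their distance is below $r$. The result is a pair $(y,y')\in\Mcal_r$ with $m(y)>0$ and $m(y')>\alpha$. By (a), $\Pi(\alpha)\ge Q_\alpha(y,y')>\frac12\ge\Pi(\beta)$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Section 4 Proofs: The Supplements}

Throughout this subsection, $w^*=(1,0,\dots,0)$ and $x_s=(\sin s,\cos s,0,\dots,0)$.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Write $(w_1,w_2)=\rho(\cos\Theta,\sin\Theta)$ with $\rho\ge0$ and $\Theta\in(-\pi,\pi]$. Under the prior, $w$ is a normalized standard Gaussian vector. Hence $\Theta$ is uniform and independent of $\rho$, and $\rho^2$ has law $\mathrm{Beta}(1,d/2-1)$, except that $\rho=1$ when $d=2$. In both cases $\Pr(\rho\ge c)=(1-c^2)^{d/2-1}$ for $0\le c<1$. By Lemma~\ref{lem:cap}, the posterior conditions on $\rho\cos\Theta\ge\cos\phi$. By Bayes' rule, the posterior density of $|\Theta|$ is therefore proportional to $F$ on $[0,\phi)$ and is zero beyond $\phi$. This density is nonincreasing, so $K(s)=\Pr_\alpha(|\Theta|\le s)$ is concave on $[0,\infty)$.

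For $s\in[0,\pi/2]$ and $|\Theta|\le\phi$, the product $\inner{w}{x_s}=\rho\sin(s+\Theta)$ has the sign of $s+\Theta$. As $\Theta$ is symmetric, $q_\alpha(x_s)=K(s)$. By \eqref{eq:q} and the uniformity of $u$, the value $q_\alpha(x)$ depends only on $m(x)$. Thus $q_\alpha(x)=K(\arcsin m(x))$ for all $x$.

The points of a boundary pair lie on opposite sides of the decision boundary, so their angles $s,s'$ from it satisfy $s+s'\le\psi$. It follows that
\[
Q_\alpha(x,x')=\tfrac12\big(K(s)+K(s')\big)\le K\big(\tfrac{s+s'}2\big)\le K(\psi/2).
\]
The pairs $(x_{-s},x_s)$ approach this bound as $s\uparrow\psi/2$. So $\Pi(\alpha)=K(\psi/2)$, which is the stated formula. The last assertion holds because $F>0$ on $[0,\phi)$.
\end{proof}

The next proof uses the standard bound on spherical caps \citep[Lemma 2.2]{ball}: if $v$ is uniform on the unit sphere of $\RR^n$ and $0\le\varepsilon<1$, then $\Pr(v_1\ge\varepsilon)\le e^{-n\varepsilon^2/2}$. For $n=1$ it holds because $\frac12<e^{-1/2}$.

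\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
\textbf{Lower bound.} By Theorem~\ref{thm:formula} we may assume $\psi<2\phi$, so that $\varepsilon=\tan(\psi/2)\cot\phi<1$. We have just seen that $\Pi(\alpha)=q_\alpha(x_{\psi/2})$. At this point, the integrand in \eqref{eq:q} equals $1$ whenever $|u_2|\le\varepsilon$. The cap bound with $n=d-1$ gives
\[
1-\Pi(\alpha)\le\Pr(|u_2|>\varepsilon)\le2e^{-(d-1)\varepsilon^2/2}.
\]
Now use $d-1\ge d/2$ and $\varepsilon\ge(\psi/2)\cot\phi$.

\medskip\noindent\textbf{Upper bound.} Define $\theta_0\in(0,\phi)$ by $\tan\theta_0=\tan\phi/\sqrt d$. For $0\le\theta\le\theta_0$, Bernoulli's inequality gives
\[
\frac{F(\theta)}{F(0)}=\left(1-\frac{\tan^2\theta}{\tan^2\phi}\right)^{d/2-1}\ge\left(1-\frac1d\right)^{d/2}\ge\frac12 .
\]
In Theorem~\ref{thm:formula}, the denominator is thus at least $F(0)\theta_0/2$, while the numerator is at most $F(0)\psi/2$. Hence
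\[
\Pi(\alpha)\le\frac{\psi}{\theta_0}\le\frac{\psi}{\sin\theta_0}=\psi\sqrt{1+d\cot^2\phi}.
\]

\noindent\textbf{Consequences.} If $\alpha\ge1-\frac1{8d}$, then $\cos^2\phi=1-\alpha^2\le\frac1{4d}\le\frac18$. So $d\cot^2\phi\le\frac27$, and item 1 follows from $\sqrt{9/7}<1.2$. If $0<\alpha\le1-d^{-1/2}$, then $\cot^2\phi\ge1-\alpha^2\ge d^{-1/2}$. The assumption on $\psi$ then gives $d\,\psi^2\cot^2\phi\ge16\ln(2/C)$, which proves item 2. That item also holds at $\alpha=0$, where $\Pi=1$.
\end{proof}

\subsection{Section 5 Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
The prior reweights the uniform measure by a positive function of $T$. This keeps $u$ uniform and independent of $T$. It also preserves the null sets, so hyperplanes remain null, and $G$ remains continuous and strictly increasing with $G(0)=0$. Appendix~\ref{app:main} uses nothing else about the prior.
\end{proof}

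\end{document}
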